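# Nearest-Counterfactual Explainability via an Approximate Parikh Theorem for Distance Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterfactual explanation is usually expected to name the cheapest change that alters a decision. The logic YLTL of Finkbeiner and Siber supports the verification of explainability, but only for ω-regular similarity relations, which cannot compare unbounded numbers of changes. We show that explainability of finite-state systems can be verified for weighted Hamming distances, and for every distance computed by an automaton with natural-number weights, up to an arbitrarily small relative error. This holds for *positive* requirements, in which distance-based counterfactuals are not nested and do not occur under negated knowledge or eventualities. Exact verification is undecidable. With one negated knowledge operator, so is verification up to any constant factor.

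The proof rests on a structure theorem. For any tuple of distance automata and any $\varepsilon>0$, the set of their value vectors is, in every coordinate, within a factor $1+\varepsilon$ of a computable semialgebraic set. This extends the approximate comparison theorem of Colcombet and Daviaud from one comparison to any number of simultaneous ones. It also implies that the largest finite value of a distance automaton on words of length at most $n$ is either always zero or asymptotic to $cn^\alpha$, for a computable rational $\alpha$.

## 1 Introduction

Finkbeiner and Siber [1] treat explainability as a property of a whole system: whenever an agent meets an unwanted outcome, the agent should know a change that could have avoided it. Their central example is Internal Counterfactual Explainability (ICE):

$$\mathsf G\Big(\neg\mathit{offer}\to\bigvee_{\alpha,\beta\in\mathit{Att}(a)}\mathsf K_a\big((\alpha\wedge\beta)\mathbin{\Diamond\!\!\to}_a\mathit{offer}\big)\Big).$$

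The counterfactual inspects the traces that satisfy $\alpha\wedge\beta$ and are most similar to the present one. Their model-checking algorithm needs similarity to be definable in temporal logic. It can therefore compare two sets of changes by inclusion, but not by size. In explainable AI, however, a counterfactual is normally selected by minimizing a distance [5]. We ask whether explainability can be verified for these *nearest* counterfactuals.

**Distances and Scales.** The distance from a trace to the nearest trace with a regular property is computed by a distance automaton, so a counterfactual compares two such automata. Exact comparison is undecidable [7]. Colcombet and Daviaud [6] showed that a single comparison is decidable up to a factor $1+\varepsilon$.

This does not suffice for ICE. A violation refutes every disjunct, each on its own indistinguishable trace, so several comparisons must fail at once. The distances involved can have unrelated orders of magnitude. An error that is negligible for one comparison can then overwhelm another.

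**Value Sets and Model Checking.** We solve this by describing all values that a tuple of distance automata can take together, with a small relative error in each coordinate separately. Parikh's theorem [12] gives an exact linear description for letter counts. For distance automata the description must be approximate, and it needs polynomials.

**Contributions.**

- We prove that the value set of any tuple of distance automata, over finite or infinite words, is within a factor $1+\varepsilon$ of a computable semialgebraic set (Theorem 1).
- We derive a model-checking algorithm, with arbitrarily small relative tolerance, for positive requirements with nearest counterfactuals on finite systems (Theorem 2). It covers the internal, external, weak and general explainability requirements of [1].
- We show that zero tolerance is undecidable, and that one negated knowledge operator is undecidable for every tolerance (Theorem 3).
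- We show that the worst-case finite cost of a counterfactual within $n$ rounds is always zero, is unbounded for some $n$, or is asymptotic to $cn^\alpha$ with a computable rational $\alpha$ (Theorem 4).

## 2 Preliminaries

### 2.1 Systems and Regular Formulas

A *system* is a finite Kripke structure with a set of observable propositions for each agent. Formulas are evaluated at *pointed traces* $(\pi,i)$. We write $\mathsf X,\mathsf G$ for 'Next' and 'Globally', and $\mathsf X^-,\mathsf G^-$ for their past versions. The formula $\mathsf K_a\varphi$ holds at $(\pi,i)$ if $\varphi$ holds at $(\pi',i)$ for every trace $\pi'$ that gives agent $a$ the same observations up to position $i$. A system satisfies a formula if every trace does so at position $0$.

A *regular formula* is any ω-regular property of pointed traces. By Büchi's theorem [13], these are the properties definable in monadic second-order logic (MSO). They include all YLTL formulas with ω-regular similarity relations, whose semantic clauses quantify only over traces and positions.

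### 2.2 Distance Automata

A *distance automaton* $f$ is a nondeterministic automaton with transition weights in $\mathbb N$. On infinite words it has a Büchi condition. The value $f(w)\in\mathbb N\cup\{\infty\}$ is the least total weight of an accepting run, with $\min\emptyset=\infty$. The *value set* of a tuple is

$$\mathrm{Val}(f_1,\dots,f_r)=\{(f_1(w),\dots,f_r(w)) : w\text{ a word}\}.$$

Vectors $x,y\in[0,\infty]^r$ are *$\kappa$-close* if $x_j\le\kappa y_j$ and $y_j\le\kappa x_j$ for all $j$. Two sets are $\kappa$-close if every element of either is $\kappa$-close to an element of the other.

A set is *semialgebraic* if it is defined by a Boolean combination of polynomial inequalities with rational coefficients and conditions $x_j=\infty$. We use three standard facts.

- **Real arithmetic** [14]. Semialgebraic sets are effectively closed under first-order definitions, and their emptiness is decidable. As $x\to\infty$, a real semialgebraic function is eventually zero or asymptotic to $cx^\alpha$, with $c\ne0$ and $\alpha$ rational.
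- **Carathéodory's theorem.** A sum of vectors in $\mathbb R^e$ is a nonnegative real combination of at most $e$ of them.
- **Walk splitting.** A walk in a graph with $N$ vertices splits into simple cycles and a *skeleton*. The skeleton is a walk of length less than $N^2$ that has the same ends and visits the same vertices. To obtain it, cut at first visits and erase the cycles in each piece.

### 2.3 Nearest Counterfactuals

Each agent $a$ has a distance automaton $d_a$ on pairs of traces, with $d_a(\pi,\pi)=0$. The main example is a *weighted Hamming distance*: each proposition has a price in $\mathbb N\cup\{\infty\}$, paid at every position where the traces disagree on it. Traces are ordered by distance, and those at distance $\infty$ are inaccessible.

At $(\pi,i)$, let $D_a(\varphi)$ be the least $d_a(\pi,\pi')$ over system traces $\pi'$ that satisfy $\varphi$ at $i$. Lewis' semantics [4, 1] then becomes

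$$\varphi\mathbin{\Box\!\!\to}_a\psi\quad\text{iff}\quad D_a(\varphi\wedge\neg\psi)=\infty\ \text{ or }\ D_a(\varphi\wedge\psi)<D_a(\varphi\wedge\neg\psi).\tag{1}$$

As usual, $\varphi\mathbin{\Diamond\!\!\to}_a\psi$ abbreviates $\neg(\varphi\mathbin{\Box\!\!\to}_a\neg\psi)$.

For regular $\varphi$, the function $D_a(\varphi)$ is computed by a distance automaton on pointed traces. It guesses $\pi'$, checks that $\pi'$ is a system trace satisfying $\varphi$ at $i$, and simulates $d_a$.

## 3 In-Depth Example

An applicant's history is divided into semesters, with one test per round. At the end of a semester, an offer is made if the applicant passed all tests of some semester ($\alpha$), or obtained a reference in every semester ($\beta$). Changing a test result or a reference has price $1$. Semester boundaries have price $\infty$, and the system's output has price $0$.

Consider a history of $n$ rounds with no passed test and no reference. Suppose that it has $k$ semesters, the shortest of length $\ell$. Then $D_a(\alpha)=\ell$ and $D_a(\beta)=k$. The statement "had there been an offer, it would have been due to references" is $\mathit{offer}\mathbin{\Box\!\!\to}_a\beta$. It holds exactly when $k<\ell$, which is not a regular condition. Subset similarity cannot rank the two repairs, since both are minimal under inclusion.

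For $k\ge2$, the possible triples are the positive integers with $n\ge k\ell$, so value sets can be nonlinear. Moreover, the cheapest repair costs $\lfloor\sqrt n\rfloor$ in the worst case. An approximation with additive error $\varepsilon n$ would not distinguish this cost from zero.

## 4 An Approximate Parikh Theorem

An upper bound on $f(w)$ is witnessed by one run, while a lower bound concerns all runs. We first show that nearly tight lower bounds also have witnesses of bounded structure. We then compress a word together with its witnesses.

### 4.1 Certificates for Shortest Paths

A *layered graph of width $d$* has layers $0,\dots,n$ of $d$ vertices each. Edges lead from one layer to the next and have weights in $\mathbb N$. The runs of a $d$-state automaton on a finite word form such a graph. Paths may have length zero.

An *interval* $[s,t]$ is the subgraph on layers $s,\dots,t$, and a *step* is an interval $[t,t+1]$. Intervals are *disjoint* if they share no step. A *transversal* of an interval chooses one vertex from each of its layers.

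A path *crosses* $I$ if it leads from the first layer of $I$ to the last. Let $m(I)$ be the least weight of such a path. The values of $m$ on disjoint subintervals of $I$ sum to at most $m(I)$.

A *term of rank $0$* is an edge or one of the constants $0,\infty$. A *term of rank $k+1$* is one of the following:

- a term of rank $k$;
- the sum or minimum of two terms of rank $k$;
- the sum or minimum of any finite number of terms of rank $k$ whose edges lie in pairwise disjoint intervals.

The *value* of a term is obtained by replacing edges with their weights. A *selection* starts at the root, follows all arguments of each sum and one argument of each minimum, and never reaches $\infty$.

A term is a *certificate* for a set of paths if each path $P$ of the set has a selection whose edge leaves are pairwise distinct edges of $P$. Its value is then at most the weight of each of these paths. If all the paths lie in $I$, we may assume that the certificate does too, by replacing all other edges with $\infty$.

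**Lemma 1.** *From $d$ and a rational $\varepsilon\in(0,1)$ one can compute $k$ with the following property. In every layered graph of width $d$, and for all vertex sets $S,T$, the paths from $S$ to $T$ have a certificate of rank $k$ and value at least $(1-\varepsilon)\,\mathrm{dist}(S,T)$.*

*Proof.* If the distance is $0$ or $\infty$, that constant is a certificate. Otherwise we use induction on $d$. For $d=1$, the inclusion-minimal $S$–$T$ paths occupy disjoint intervals, and we take the minimum of their edge sums.

Let $d\ge2$ and fix a *scale* $V>0$. A set of paths is *$\eta$-good* if, for all $S,T$, its $S$–$T$ paths have a certificate of bounded rank and of value at least

$$\min(V,\mathrm{dist}(S,T))-\eta V.$$

Here "bounded" means bounded by a computable function of $d$ and the precision parameters, independently of the graph and of $V$. Precision parameters are reciprocals of integers, and the constants in $O(\eta)$ are absolute.

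We have four basic rules.

1. Paths of length at most one are $0$-good. Use $0$ if $S\cap T\neq\emptyset$, and the minimum of all $S$–$T$ edges otherwise.
2. The paths in an interval that avoid a given transversal are $\eta$-good for every $\eta$, by the induction hypothesis.
3. A bounded union of $\eta$-good sets is $\eta$-good, by taking minima.
4. The concatenation of an $\eta_1$-good and an $\eta_2$-good set is $(\eta_1+\eta_2+\eta)$-good for every $\eta$.

For rule 4, let $U_j$ consist of the vertices $x$ with $\lfloor\min(V,\mathrm{dist}(S,x))/(\eta V)\rfloor=j$, for $0\le j\le1/\eta$. Then

$$\mathrm{dist}(S,U_j)\ge j\eta V,\qquad \mathrm{dist}(U_j,T)\ge\min(V,\mathrm{dist}(S,T))-(j+1)\eta V.$$

Add the certificate of the first set for $(S,U_j)$ to that of the second for $(U_j,T)$, and take the minimum over $j$. By rule 3, pieces of a bounded concatenation may also be omitted.

**Claim 1.** *If $m(I)\le\eta V$, the paths in $I$ are $O(\eta)$-good.*

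Let $\gamma$ be a cheapest crossing path. The paths that start and end on $\gamma$ are $\eta$-good. Indeed, if one of them leads from $S$ to $T$, then $\mathrm{dist}(S,T)\le\eta V$ and the term $0$ suffices. Otherwise $\infty$ is a certificate.

Split any path in $I$ at its first and last visit to $\gamma$. It is a concatenation of at most two paths avoiding $\gamma$, two edges, and one path from $\gamma$ to $\gamma$. The rules give the claim.

**Claim 2.** *Suppose that $I$ has transversals $y,z$ such that every path from $y$ to $z$ weighs at least $\theta V$. Then the paths in $I$ are $\eta$-good for every $\eta$, with a rank that also depends on $\theta$.*

Put $\ell=2/\theta$. Let $\mathcal Q$ consist of the concatenations of at most $4\ell$ pieces in $I$, each of which is an edge, avoids $y$, or avoids $z$. By the rules, $\mathcal Q$ is $\min(\eta,\theta/2)$-good. In particular, its $y$–$z$ paths have a certificate $t$ of value at least $\theta V/2$.

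Follow an arbitrary path until it meets $y$, then until it meets $z$, then until it meets $y$, and so on. Either the path belongs to $\mathcal Q$, or it contains $\ell$ edge-disjoint $y$–$z$ paths from $\mathcal Q$. The sum of $\ell$ copies of $t$ certifies all paths of the second kind and has value at least $V$. This proves the claim.

A *mixer* is an interval in which every vertex of the first layer reaches every vertex of the last. Its *price* is the largest of these distances. As $d\ge2$, a mixer contains a step. Call $I$ *simple* if it contains no mixer of price at most $\eta\,m(I)$. Subintervals of simple intervals are simple.

**Claim 3.** *If $I$ is simple and $m(I)\le V$, the paths in $I$ are $O(\eta)$-good.*

By Claim 1 we may assume $m(I)>\eta V$. With $\theta=\eta^2/4$, there is then no mixer of price at most $4\theta V$ in $I$. Let $\gamma$ be a cheapest crossing path. Cut $I$ into at most $1/\theta+1$ intervals on which $\gamma$ weighs at most $\theta V$, separated by single steps.

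Consider one such interval $[a,b]$. Let $\tau\in[a,b]$ be least such that, for some $s\in[a,\tau]$, every vertex of layer $s$ has distance at most $2\theta V$ to $\gamma_\tau$. If there is no such $\tau$, put $\tau=b+1$.

- Each layer $s$ of $[a,\tau-1]$ has a vertex $z_s$ with $\mathrm{dist}(z_s,\gamma_{\tau-1})>2\theta V$. Hence every path from $z$ to $\gamma$ in this part weighs more than $\theta V$.
- Each layer $t$ of $[\tau,b]$ has a vertex $z_t$ with $\mathrm{dist}(\gamma_\tau,z_t)>2\theta V$, since otherwise paths through $\gamma_\tau$ would give a mixer of price at most $4\theta V$. Hence every path from $\gamma$ to $z$ in this part weighs more than $\theta V$.

Apply Claim 2 to each part with precision $\eta\theta$. Concatenating the $O(1/\theta)$ parts and steps proves the claim.

**Claim 4.** *If $m(I)\le V$, the paths crossing $I$ are $O(\eta)$-good.*

Repeatedly remove the shortest prefix that is not simple. This gives intervals $B_1,\dots,B_q$ and a simple remainder. If $q=0$, use Claim 3. Otherwise each $B_i$ is a simple interval followed by a step, and it contains a mixer $F_i$ of price at most $\eta\,m(B_i)$. These prices sum to at most $\eta V$. Write

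$$I=X_0F_1X_1\cdots F_qX_q.$$

Each $X_i$ consists of at most two simple intervals and a step. By Claim 3, its paths are $O(\eta)$-good at every positive scale that is at least $m(X_i)$.

We may assume that $S$ lies in the first layer of $I$ and $T$ in the last. Let $a$ be the distance from $S$ to the last layer of $X_0$, and $b$ the distance from the first layer of $X_q$ to $T$. Joining optimal paths through the mixers gives

$$\mathrm{dist}(S,T)\le a+b+\sum_{0<i<q}m(X_i)+\eta V.$$

Certify $a$ and $b$ at scale $V$, and each nonzero $m(X_i)$ with $0<i<q$ at its own scale $m(X_i)$. These certificates lie in disjoint intervals, so their sum has bounded rank. The total error is $O(\eta)\big(2V+\sum_i m(X_i)\big)=O(\eta)V$, as required.

**Claim 5.** *If $m(I)\le V$, all paths in $I$ are $O(\eta)$-good.*

Cut $I$ greedily as $C_1s_1C_2s_2\cdots C_q$, where the $s_j$ are steps, $m(C_j)\le\eta V$, and $m(C_js_j)>\eta V$. Then $q\le1/\eta+1$. Every path consists of at most three pieces: a path in some $C_j$, a path crossing an interval between two cut layers, and a path in some $C_{j'}$. There are boundedly many choices of these intervals, so Claims 1 and 4 apply.

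**Conclusion of the proof.** Put $V=\mathrm{dist}(S,T)$. Cut the whole graph greedily as $I_1s_1\cdots I_q$, with $m(I_j)\le V<m(I_js_j)$. Let $J_j=I_js_j$ for $j<q$, and $J_q=I_q$.

An $S$–$T$ path either lies within at most two consecutive intervals $J_j$, or contains a crossing of some $J_j$ with $j<q$. By Claim 5 and the rules, each of these cases has, for each $j$, a certificate of bounded rank and value at least $V-O(\eta)V$. Take the minimum of all of them. The rank stays bounded if the two cases, and even and odd $j$, are treated separately. A sufficiently small $\eta$ gives the lemma. ∎

### 4.2 Compressing Register Programs

Terms of bounded rank can be evaluated from left to right with boundedly many registers. Fix registers $1,\dots,R$, each designated a *sum register* or a *minimum register*. *Feeding* a number into a register combines it with the current content by that operation.

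A *program* is a word over a finite alphabet of instructions of three kinds:

- do nothing;
- feed a given nonnegative constant into a given register;
- *flush* register $i$ into a register $j>i$, that is, feed the content of $i$ into $j$ and reset $i$.

Sum registers are reset to $0$, and minimum registers to a finite constant $\Omega\ge0$.

A program $x$ acts monotonically on valuations $v\in\mathbb R_{\ge0}^R$. Let $x_\mu$ be $x$ with all constants, including $\Omega$, multiplied by $\mu$. Then $x_\mu(\mu v)=\mu\,x(v)$. We say that $x'$ *$\mu$-dominates* $x$ if $x'(v)\ge x_\mu(v)$ for all $v$.

By monotonicity, $\mu$-domination is preserved under concatenation of any number of factors, with the same $\mu$. Two successive dominations multiply their factors.

The *complexity* of a word is the least size of an expression that builds it from letters and the empty word by concatenation and powers $u^n$. Exponents do not count toward the size.

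**Lemma 2.** *Given an instruction alphabet, a morphism $h$ into a finite monoid, and a rational $\mu\in(0,1)$, one can compute a bound $b$, independent of the constants, with the following property. Every program $x$ is $\mu$-dominated by a program $x'$ of complexity at most $b$ such that $h(x')=h(x)$ and no letter occurs more often in $x'$ than in $x$.*

*Proof.* We use induction on the size of the set $Z$ of registers flushed in $x$. Write $x=x_1\cdots x_ny$ as follows.

- If $Z=\emptyset$, the $x_t$ are letters and $y$ is empty.
- Otherwise, each $x_t$ is the shortest next factor that flushes every register of $Z$, and $y$ is the remainder.

In the second case, the induction hypothesis applies to $y$ and to each $x_t$ without its last letter.

Choose a rational $\nu<1$ with $\nu^2\ge\mu$. It suffices to find a suitable $\nu$-dominating expression of bounded size whose atoms are the $x_t$ and $y$. Its atoms can then be compressed by induction.

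*Locality.* After $R$ consecutive factors $x_t$, the contents of the registers in $Z$ depend only on those factors. Indeed, each such register is flushed in every factor. Its content at the end of a factor is thus determined by that factor and by the contents of the lower registers of $Z$ at its start. Induction on the register gives the assertion.

For $i\notin Z$, let $V_i$ be the sum or minimum, according to the type of $i$, of all values fed into $i$ during $x_{R+1}\cdots x_n$. By locality, $V_i$ does not depend on the initial valuation. We ignore $i$ if nothing is fed into it or if $V_i=0$.

We will keep $x_1\cdots x_R$, the contents of $Z$ before $y$, and $y$ itself, and retain at least $\nu V_i$ for each $i$. This gives $\nu$-domination, because passing to $x_\nu$ turns $V_i$ into $\nu V_i$ and increases no other value.

*Blocks.* Choose $\eta$ with $1/\eta\in\mathbb N$ and $(R+2)\eta\le1-\nu$, and put $\ell=R^2/\eta$. If $n\le3\ell$, there is nothing to do. Otherwise divide $x_1\cdots x_n$ into a head, *blocks* of $\ell$ factors, and a tail of fewer than $\ell$ factors. The length of the head is one of $R,2R,\dots,\ell$.

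Call the first $R$ factors of each block *unsafe*. The $R/\eta$ choices of head give disjoint sets of unsafe factors. By averaging, for one choice the unsafe factors feed at most $\eta V_i$ into every sum register $i\notin Z$. Fix this choice.

Label each block boundary with the $h$-value of the prefix before it and with the numbers

$$\lfloor\min(V_i,u)/(\eta V_i)\rfloor.$$

Here $i$ ranges over the minimum registers outside $Z$, and $u$ over the contents of the registers in $Z$ at that boundary. The number $N$ of labels is bounded. Regard each block as a separate edge between its two labels, so that the blocks form a walk.

Now replace this walk by any walk that has the same initial label and ends with the original last block. The $h$-value is preserved. By locality, each block still ends with its original contents of $Z$. Hence each block starts with contents that have the correct label. This has two consequences.

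- The safe factors of each block feed exactly their original values.
- Each value that a block feeds into a minimum register $i\notin Z$ is at least $(1-R\eta)V_i$.

For the second point, the fed value is a $(\min,+)$-expression in constants and the starting contents of $Z$, each content occurring at most once. Its truncation at $V_i$ depends only on the truncated contents. Each of those has changed by at most $\eta V_i$, and the original value was at least $V_i$.

*Choosing the walk.* Split the original walk, without its last block, into a skeleton and simple cycles. Give each cycle a vector in $\mathbb R^e_{\ge0}$ that lists its letter counts and its safe contributions to the sum registers outside $Z$. The dimension $e$ is bounded.

Call a cycle *heavy* if its contribution to some sum register $i$ exceeds $\eta V_i/e$. There are at most $Re/\eta$ heavy cycles, and we keep them all. By Carathéodory's theorem, the total vector of the other cycles is a nonnegative combination of at most $e$ of them. Round its coefficients down. No letter count increases, and each sum register loses at most $\eta V_i$.

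Insert the heavy cycles and these powers of light cycles into the skeleton. The resulting expression has bounded size. Sum registers retain at least $(1-2\eta)V_i$, and minimum registers at least $(1-R\eta)V_i$. ∎

### 4.3 Value Sets

**Lemma 3.** *From distance automata $f_1,\dots,f_r$ on finite words and a rational $\varepsilon\in(0,1)$ one can compute $b$ such that, for every word $w$, some word $w'$ of complexity at most $b$ satisfies*

$$(1-\varepsilon)f_j(w)\le f_j(w')\le f_j(w)\qquad\text{for all }j.$$

*Proof.* Let $J=\{j:f_j(w)<\infty\}$. For each $j\in J$, annotate the letters of $w$ with an optimal run of $f_j$. By Lemma 1, the accepting runs of $f_j$ on $w$ have a certificate $t_j$ of bounded rank and value at least $(1-\varepsilon/2)f_j(w)$.

Regard the annotated letters as instructions that do nothing, and insert instructions that evaluate the $t_j$. An edge leaf becomes an instruction that names a transition on the most recent input letter and feeds its weight. A completed subterm is flushed into its parent. The constants $0$ and $\infty$ are the empty sum and the empty minimum.

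Boundedly many registers suffice. Rank $k+1$ needs two banks of registers for rank $k$, and one sum and one minimum register above them. Arguments in disjoint intervals reuse a single bank. Each $t_j$ gets its own registers, topped by a sum register for the output.

Conversely, any word over this alphabet describes an input word and a term for each output register. Let $L_J$ consist of those words in which

- $f_j$ has no accepting run on the input, for $j\notin J$;
- the $j$th annotation is an accepting run, and the $j$th term is a certificate for all accepting runs of $f_j$, for $j\in J$.

The language $L_J$ is effectively regular, because being a certificate does not refer to weights. To express it in MSO, say that for every accepting run there is a set of selected instructions with these properties:

- All instructions feeding the output register are selected.
- For a selected flush of a sum register, all instructions that fed it since its previous flush are selected. For a minimum register, one of them is.
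- Selected leaves name transitions taken by the run, at most one per input position.

Let $\Omega$ be at least every finite $f_j(w)$, and start with all registers reset. A program then evaluates a term of value $t$ to a number between $\min(\Omega,t)$ and $t$.

Apply Lemma 2 with a morphism recognizing $L_J$ and $\mu=1-\varepsilon/2$. Let $w'$ be the input word of the resulting program. It has bounded complexity, and $f_j(w')=\infty$ for $j\notin J$.

For $j\in J$, letter counts have not increased, so the annotated run shows $f_j(w')\le f_j(w)$. The new term is again a certificate. By domination, its value is at least $(1-\varepsilon/2)^2f_j(w)$, which gives the lower bound. Finally, take the largest bound over all sets $J$. ∎

**Theorem 1 (Approximate Parikh Theorem).** *Let $f_1,\dots,f_r$ be distance automata, all on finite words or all on infinite words, and let $\varepsilon>0$ be rational. One can compute a semialgebraic set that is $(1+\varepsilon)$-close to $\mathrm{Val}(f_1,\dots,f_r)$.*

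*Proof.* We begin with finite words. Let $M$ be a $d\times d$ matrix over the $(\min,+)$ semiring, let $P=d!$, and let $c\ge d^2+dP$. For all $x\in\mathbb N$,

$$M^{c+Px}(p,q)=\min_{\alpha,\beta}\big(M(\alpha)+x\,M(\beta)\big).\tag{2}$$

Here $\alpha$ ranges over the finite-weight walks of length $c$ from $p$ to $q$, and $\beta$ over the finite-weight closed walks of length $P$ at a vertex of $\alpha$.

Every term on the right is the weight of a walk of the required length. For $x=0$, equality holds because every $\alpha$ contains a simple cycle. For $x>0$, split an optimal walk into a skeleton and simple cycles, and group cycles of equal length into bundles of total length $P$. Fewer than $d^2+dP$ edges remain unbundled, so there are at least $x$ bundles. Removing $x$ of them leaves a walk $\alpha$. Let $\beta$ repeat a removed cycle of least mean weight. This does not increase the weight and proves (2).

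Now take the bound $b$ of Lemma 3 for a small precision $\varepsilon'$. There are finitely many expressions of size at most $b$ with unspecified exponents. Split each exponent into finitely many cases, each a constant or of the form $c+Px$ with a fresh variable $x$.

By (2) and induction on the expression, each $f_j$ is then a minimum of finitely many polynomials with natural coefficients. We obtain finitely many maps

$$F:\mathbb N^s\to(\mathbb N\cup\{\infty\})^r.$$

Their images lie in the value set, and together they approximate it as in Lemma 3.

Let the variables range over $\{0,\dots,B\}\cup[B,\infty)\subseteq\mathbb R$ instead. The union of the images is now semialgebraic. Rounding the variables down changes a polynomial of degree $\delta$ with nonnegative coefficients by a factor of at most $(1+1/B)^\delta$. A small $\varepsilon'$ and then a large $B$ prove the theorem for finite words.

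For infinite words, the set $\{w:f_j(w)=n\}$ is ω-regular for each $n\in\mathbb N\cup\{\infty\}$. Hence every value vector is attained on a word $uv^\omega$. Let $f_j$ have $d$ states. A finite-weight accepting run on $uv^\omega$ eventually reaches, at a boundary between copies of $v$, a state that accepts $v^\omega$ with weight zero. After deleting loops, it does so within $d$ copies.

Whether a state accepts $v^\omega$ with weight zero is a regular property of $v$ [16]. Thus $f_j(uv^\omega)$ is computed by a distance automaton on the finite word $u\#v$. It guesses the boundary states and simulates the passes through $v$ in parallel.

Add a coordinate that is $0$ on well-formed words $u\#v$ and $\infty$ elsewhere. Apply the finite case and keep the part where this coordinate is $0$. ∎

## 5 Explainability with Nearest Counterfactuals

### 5.1 Syntax and Semantics

*Positive requirements* are given by the following grammar, in which $\varphi$ and $\psi$ are regular formulas:

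$$\begin{aligned}\Phi::={}&\varphi\mid\varphi\mathbin{\Box\!\!\to}_a\psi\mid\neg(\varphi\mathbin{\Box\!\!\to}_a\psi)\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\\&\mid\mathsf K_a\Phi\mid\mathsf X\Phi\mid\mathsf X^-\Phi\mid\mathsf G\Phi\mid\mathsf G^-\Phi.\end{aligned}$$

All four explainability requirements of [1] have this form, as does their variant with minimal antecedents. The regular parts are unrestricted and may express, for example, privacy or liveness.

To define tolerance, read a counterfactual *with factor $\lambda>0$* by replacing the inequality in (1) with

$$\lambda\,D_a(\varphi\wedge\psi)<D_a(\varphi\wedge\neg\psi).$$

Let $\Phi^\lambda$ use the factor $\lambda$ under an even number of negations and $1/\lambda$ under an odd number. Then $\Phi^1=\Phi$, and $\Phi^\lambda$ becomes stronger as $\lambda$ grows. For instance, in $\mathrm{ICE}^{1/(1+\varepsilon)}$ the trace with the offer may be $1+\varepsilon$ times as distant as the nearest trace satisfying the antecedent.

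The *robustness* of $\Phi$ in a system is the supremum of the $\lambda$ for which $\Phi^\lambda$ holds, or $0$ if there is none.

### 5.2 Model Checking

**Theorem 2.** *Given a finite system with distance automata $d_a$, a positive requirement $\Phi$, and rationals $0<\lambda<\lambda'$, an algorithm outputs a true one of the statements "$\Phi^\lambda$ holds" and "$\Phi^{\lambda'}$ fails".*

*Proof.* Negate $\Phi^\kappa$ and unfold its semantics. The operators $\mathsf K_a$, $\mathsf G$ and $\mathsf G^-$ become existential quantifiers, which can be moved to the front. A violation is therefore a fixed-size tuple of pointed traces, which we read as one infinite word.

This word must satisfy a positive Boolean combination of ω-regular conditions and conditions of the forms

$$(y<\infty\ \wedge\ y\le\kappa x)\qquad\text{and}\qquad(y=\infty\ \vee\ x<\kappa y),$$

where $x$ and $y$ are values of distance automata. Represent each ω-regular condition by a distance automaton with values $0$ and $\infty$.

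We obtain a value set $W$, independent of $\kappa$, and semialgebraic sets $B_\kappa$ such that $\Phi^\kappa$ fails exactly when $W\cap B_\kappa\ne\emptyset$. A vector that is $(1+\varepsilon)$-close to a vector of $B_\kappa$ belongs to $B_{\kappa(1+\varepsilon)^2}$.

Choose $\varepsilon$ with $\lambda(1+\varepsilon)^4\le\lambda'$, and compute a set $S$ that is $(1+\varepsilon)$-close to $W$ by Theorem 1. Test whether $S$ meets $B_{\lambda(1+\varepsilon)^2}$. If it does not, then $W$ misses $B_\lambda$, so $\Phi^\lambda$ holds. If it does, then $W$ meets $B_{\lambda'}$, so $\Phi^{\lambda'}$ fails. ∎

In particular, $\Phi$ itself can be decided whenever its robustness differs from $1$. Run the algorithm on the pairs $(1,1+1/n)$ and $(1-1/n,1)$ for growing $n$, until it makes a statement about $\Phi^1$.

### 5.3 Limits of Model Checking

**Theorem 3.** *The following hold already for one agent with a weighted Hamming distance.*

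1. *Exact model checking of $\mathsf G(\theta\to\mathsf K_a(\varphi\mathbin{\Diamond\!\!\to}_a\psi))$, with past-time LTL formulas $\theta,\varphi,\psi$, is undecidable.*
2. *Fix an integer $\lambda\ge1$. Let $\Psi=\mathsf G(\theta\to\neg\mathsf K_a\chi)$, where $\theta$ is a past-time formula and $\chi$ is a positive Boolean combination of past-time formulas and counterfactuals between such formulas. No algorithm separates the instances where $\Psi^\lambda$ holds from those where $\Psi^{1/\lambda}$ fails.*

*Proof.* (1) It is undecidable whether distance automata $f,g$ satisfy $f(w)\le g(w)$ for all nonempty $w$ [7]. We may assume that $f$ is always finite. If $W$ bounds all weights, replacing $f$ with $\min(f,(W+1)|w|)$ does not change the answer.

The system generates a nonempty word $w$ and then an end marker, using propositions of price $\infty$. For each transition of $f$ or $g$ it also has an unconstrained proposition, whose price is the weight of that transition. The agent observes everything.

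Let $\theta$ say that the end marker occurs now and that no transition proposition has occurred. Let $\varphi_f$ and $\varphi_g$ say that the respective propositions spell an accepting run on $w$. Wherever $\theta$ holds, we have $D_a(\varphi_f)=f(w)$ and $D_a(\varphi_g\wedge\neg\varphi_f)=g(w)$. Hence

$$\mathsf G\big(\theta\to\mathsf K_a((\varphi_f\vee\varphi_g)\mathbin{\Diamond\!\!\to}_a\varphi_f)\big)$$

holds exactly when $f\le g$.

(2) We reduce from Post's correspondence problem with pairs $(u_i,v_i)$ of nonempty words. The system generates a nonempty string with two marked factorizations $u_{i_1}\cdots u_{i_n}$ and $v_{j_1}\cdots v_{j_m}$, followed by an end marker. For the $k$th factor of the first factorization it inserts two padding blocks, of arbitrary positive lengths $a_k$ and $b_k$. For the $l$th factor of the second it inserts one, of length $y_l$.

Two pointer propositions and two further propositions $p,q$ are unconstrained. The agent observes everything except the pointers. The price of $p$ is $\lambda$, that of $q$ is $1$, and all other prices are $\infty$. Let $\theta$ say that the end marker occurs now and that neither $p$ nor $q$ has occurred.

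For padding blocks of lengths $x$ and $y$, let $\varphi_1$ say that $p$ holds throughout the first, and $\varphi_2$ that $q$ holds throughout the second. Write $x\ll y$ for $(\varphi_1\vee\varphi_2)\mathbin{\Box\!\!\to}_a\varphi_1$. Under $\theta$, this means $x<y$ when read with factor $1/\lambda$, and $\lambda^2x<y$ when read with factor $\lambda$.

Let $M(k,l)$ stand for $a_k\ll y_l\wedge y_l\ll b_k$. The formula $\chi$ says that, if the pointers single out a pair $(k,l)$, then $M(1,1)$ holds and so does one of the following:

- $y_l\ll a_k$ or $b_k\ll y_l$;
- $i_k=j_l$, $k=n$ and $l=m$;
- $i_k=j_l$, $k<n$, $l<m$ and $M(k+1,l+1)$.

The blocks and side conditions are first-order definable in the prefix, so past-time formulas suffice. The operator $\mathsf K_a$ ranges over all pairs $(k,l)$.

Suppose that $\Psi^\lambda$ fails. Then $\theta\wedge\mathsf K_a\chi$ holds somewhere with $\ll$ meaning $<$. Whenever $M(k,k)$ holds, the first alternative is impossible for $(k,k)$. Induction on $k$ gives $n=m$ and $i_k=j_k$ for all $k$, which is a solution.

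Conversely, given a solution, take $C>\lambda^2$ and set $a_k=C^{3k}$, $y_k=C^{3k+1}$ and $b_k=C^{3k+2}$. Then $\mathsf K_a\chi$ holds with factor $\lambda$, so $\Psi^{1/\lambda}$ fails. ∎

### 5.4 Side Result on the Cost of Explanations

Theorem 1 also determines how fast costs can grow.

**Theorem 4.** *For distance automata $f,g$ on finite or infinite words, let*

$$H(n)=\sup\{g(w):f(w)\le n,\ g(w)<\infty\},$$

*with $\sup\emptyset=0$. Either $H$ is identically zero, or $H(n)=\infty$ for some $n$, or $H(n)\sim cn^\alpha$ for a real $c>0$ and a rational $\alpha\ge0$. One can decide which case holds. In the last case, one can compute $\alpha$ and approximate $c$ to any precision.*

*Proof.* For a rational $\kappa>1$, compute a semialgebraic set $S$ that is $\kappa$-close to $\mathrm{Val}(f,g)$. Put $G(x)=\sup\{y:(u,y)\in S,\ u\le x,\ y<\infty\}$. This function is semialgebraic and nondecreasing, and

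$$G(n/\kappa)/\kappa\le H(n)\le\kappa\,G(\kappa n).$$

The first two cases therefore hold for $H$ exactly when they hold for $G$, which is decidable.

Otherwise $G(x)\sim c_\kappa x^\alpha$. We find $\alpha$ by testing rational candidates in real arithmetic, and approximate $c_\kappa$ in the same way. All accumulation points of $H(n)/n^\alpha$ lie between $c_\kappa\kappa^{-1-\alpha}$ and $c_\kappa\kappa^{1+\alpha}$. Thus $\alpha$ does not depend on $\kappa$. Letting $\kappa$ tend to $1$ shows that the limit exists and can be approximated. ∎

With $f(w)=|w|$, this gives the growth of an arbitrary distance automaton. For explainability, let $f(\pi,i)$ be $i$ at rejections and $\infty$ elsewhere, and let $g=D_a(\mathit{offer})$. Then $H(n)$ is the worst finite cost of overturning a rejection by round $n$.

## 6 Related Work

The logic and its explainability requirements are due to Finkbeiner and Siber [1], who build on their earlier work on temporal counterfactuals [3]. With Frenkel, they later added quantification over causes, using subset similarity [2]. Frenkel and Rutman Moshe [22] study explanations of individual executions of reactive systems. Ordering alternatives by the number of changes is familiar from Dalal's belief revision [21]. Our treatment of tolerance follows the idea of δ-decidability [18].

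The closest technical predecessor is the work of Colcombet and Daviaud [6]. Their algorithm accepts if $f\le(1-\varepsilon)g$ and rejects if $f\not\le g$. It rests on approximating long matrix products by bounded descriptions, an idea that we share, with the error measured against one reference quantity. Daviaud, Guillon and Merlet [11] used it to approximate tropical joint spectral radii. Theorem 1 controls each coordinate relative to its own size. It recovers the decidability of approximate comparison, though not its exponential-space bound.

Hashiguchi [8] proved that it is decidable whether the finite values of a distance automaton are bounded. Simon [9] exhibited automata of growth $n^{1/k}$. Colcombet, Daviaud and Zuleger [10] proved that a corresponding exponent for *max*-plus automata is rational and computable. We know of no earlier proof of this for distance automata, or of the existence of the leading constant.

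Several ingredients are borrowed. Walk splitting is standard in proofs of Parikh's theorem. Our programs are a restricted form of copyless cost register automata [15], and the choice of block boundaries is a shifting argument in the style of Baker [17]. The second reduction in Theorem 3 is inspired by undecidability proofs for data words [19] and for MSO with the unbounding quantifier [20].

## 7 Conclusion & Outlook

Positive explainability requirements on finite systems can be verified for nearest counterfactuals up to any relative error. The reason is that value sets of distance automata are semialgebraic up to such an error. Neither exact comparison nor negated knowledge of these counterfactuals can be added in general.

Our bounds are computable but large, and the complexity of the problem remains open. It would also be useful to know which eventualities over nearest counterfactuals can be verified, and whether Theorem 1 extends to tuples that mix min-plus and max-plus automata.
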